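# One Sample Can Destabilize a Two-Level Dictionary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multilevel dictionary (MLD) learning builds a sparse model by clustering the residuals of one level to obtain the next. A single level is stable when $o(\sqrt T)$ of its $T$ training samples are replaced, even if the population objective has several minimizers. The same guarantee has been claimed for any number of levels. We show that this claim is false, and that no positive number of replacements can be guaranteed. For every $\eta>0$ we construct a fixed, bounded distribution on a union of subspaces of $\mathbb R^8$, and train two levels on it by exact empirical minimization. For all large $T$, redrawing one sample moves an atom by more than $17^\circ$ with probability at least $1/2-\eta$. The distortion function also changes by a constant in $L_1$. Both the depth and the number of replaced samples are the smallest possible. With lexicographic tie-breaking, we also show that $o(\sqrt T)$ stability does hold at every fixed depth for bounded data on finitely many lines, and for bounded data with one atom per level.

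## I. Introduction

### A. Multilevel Dictionaries for Sparse Representations

A sparse model approximates each data vector by a few elements, or atoms, of a dictionary. The MLD algorithm of Thiagarajan, Natesan Ramamurthy and Spanias [1] learns the atoms greedily. It fits a set of lines to the data by K-hyperline clustering [2], subtracts from each sample its projection on the nearest line, and repeats on the residuals. One of its main attractions is a stability guarantee, according to which large training sets that differ in few samples produce nearly the same dictionary.

### B. Stability in Learning

Stability is well understood for a single empirical risk minimization. Caponnetto and Rakhlin [3] proved that, over a bounded Donsker class, the $L_2$ diameter of the set of $o(T^{-1/2})$-approximate minimizers tends to zero in probability. Replacing $o(\sqrt T)$ samples therefore has a vanishing effect on the learned loss function, however many population minimizers there are. This was applied to K-means in [4] and to K-hyperline clustering in [5]. Ben-David, Pál and Simon [6] related instability under independent training sets to the presence of several minimizers.

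Theorem IV.3 of [1] asserts that MLD is stable when the training vectors at every level have norms bounded above and away from zero. If some level has several minimizers, the asserted tolerance is again $o(\sqrt T)$ samples. The proof argues that two runs have asymptotically equal residual distributions, and then applies the single-level result to the next level. However, changing one sample moves the first-level atoms, and hence can change nearly every residual. The single-level result does not cover such a perturbation.

We know of no earlier counterexample to this assertion. Lower bounds on the sensitivity of hierarchical clustering, such as those in [7], use a specially arranged data set for each sample size. The assertion in [1] concerns i.i.d. samples from one fixed distribution, a setting in which each level taken alone is stable.

### C. Contributions

We show that the tolerance falls from $o(\sqrt T)$ to zero when a second level is added (Theorem IV.5). The example has three atoms in the first level and six in the second. It satisfies the norm bounds of [1] and, on each component of a union of subspaces, the density lower bound used there. The new sample is an ordinary draw from the same distribution. The conclusion holds for every choice of exact empirical minimizers.

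The construction combines three effects.

1. An isotropic ring of data leaves one first-level atom undetermined in the population. A single sample turns this atom through an angle of order $T^{-1/2}$.
2. The ring samples in a much thinner strip, almost orthogonal to that atom, are captured by a different atom. They tilt it by a random amount of order $T^{-5/4}$. After the turn, the strip contains entirely different samples.
3. The second level has two competing solutions. Ordinarily, sampling noise of order $T^{-1/2}$ would decide between them. We arrange for the response of the first-level atoms to cancel this noise down to order $T^{-3/2}$, so that the strip decides.

Expanding a cost difference in the weights of finitely many points, as we do for the third effect, is an idea from [6]. The resulting behavior is a form of noise sensitivity in the sense of [8].

Finally, we prove the $o(\sqrt T)$ guarantee, with lexicographic tie-breaking, for bounded data on finitely many lines and for bounded data with one atom per level (Theorem V.1).

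## II. Background

### A. Multilevel Learning

An atom is a unit vector, and its sign is immaterial. Given vectors $y_1,\dots,y_T$, K-hyperline clustering chooses atoms $\psi_1,\dots,\psi_K$ that minimize the cost
$$\frac1T\sum_{i=1}^T\Big(|y_i|^2-\max_j\langle y_i,\psi_j\rangle^2\Big).$$
Each sample is assigned to an atom attaining the maximum, and its residual is $y_i-\langle y_i,\psi_j\rangle\psi_j$. At an optimum, each atom is a top eigenvector of the second moment matrix of its cluster. MLD uses $K_l$ atoms at level $l$ and passes the residuals to level $l+1$. As in the analysis of [1], every minimization is exact.

For a multilevel dictionary $\Psi$, the distortion $g_\Psi(y)$ is the squared norm of the final residual when $y$ is encoded in this way, one level at a time.

The algorithm in [1] may also discard residuals whose squared norm is below an error goal. In our example this has no effect for a small enough goal, with probability tending to one, by Theorem IV.5(a).

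### B. Probabilistic Tools

Write $P_T$ for the empirical measure of $T$ i.i.d. samples from $P$. Besides the central limit and Berry–Esseen theorems, we use the following standard facts.

**(F1)** [9, Thm. 5.1] For a fixed VC class of sets, with probability tending to one, every set $S$ in the class satisfies
$$\tfrac12P(S)-T^{-1}\log^2T\le P_T(S)\le 2P(S)+T^{-1}\log^2T.$$
We apply this to a fixed set intersected with a bounded number of half-spaces.

**(F2)** [10, Thms. 2.6.7 and 2.14.1] For a suitably measurable VC-subgraph class of functions $\Phi$ with envelope $\bar\Phi$,
$$\mathbb E\sup_\Phi\Big|\sum_{i\le N}\big(\Phi(y_i)-\mathbb E\Phi\big)\Big|\le C\big(N\,\mathbb E\bar\Phi^2\big)^{1/2},$$
where $C$ depends only on the VC index.

**(F3)** (Prokhorov's theorem; see [11, Thm. 2.5].) For i.i.d. random vectors with a density and finite variance, the central limit theorem holds in total variation.

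## III. A Two-Level Construction

In this section we define the distribution and establish the two algebraic facts on which the example rests.

### A. The Distribution

Let $u_1,u_2,e,b,f,d,c,n$ be an orthonormal basis of $\mathbb R^8$, and let $U=\operatorname{span}(u_1,u_2)$. Subscripts denote components, so that $\chi_b=\langle\chi,b\rangle$ and $\psi_U$ is the projection of $\psi$ on $U$. There are three parameters, $q\in(0,1/2]$, $\varepsilon>0$ and $\beta>0$, which will be fixed in this order. None depends on $T$. Put
$$\delta=\sqrt{78/77},\qquad v=\delta\big(d+\sqrt{2/3}\,f\big),\qquad |v|^2=130/77.$$
Define two groups of vectors:
$$\begin{aligned}
\text{I:}\quad&a_1=\varepsilon^{-1}e+v,&&a_{2,3}=\varepsilon^{-2}e-\tfrac\varepsilon2v\pm b,\\
\text{II:}\quad&a_{4,5}=\sqrt6\,f+d\pm\sqrt2\,c,&&a_{6,7}=2f-\sqrt{3/2}\,d\pm2n.
\end{aligned}$$
The distribution $P$ has eight components.

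*Lines.* For each $j\le7$, with probability $q/7$, the sample is $\tau a_j$. Here $\tau$ is uniform on $[\sqrt{3/q},2\sqrt{3/q}]$, so that $(q/7)\mathbb E\tau^2=1$.

*Ring.* With probability $1-q$, the sample is
$$y=x+\beta s\,b+\beta^2z\,c,$$
where $x,s,z$ are independent, $s$ is uniform on $[1,2]$, and $z$ is uniform on $[-1,1]$. The vector $x\in U$ has density proportional to $(4R^2-|x|^2)^{-1/2}$ on $R\le|x|<2R$. We choose $R$ so that $(1-q)\mathbb E\langle x,u_1\rangle^2=18$.

Let $k$ be the density of $\langle x,u\rangle$ for a unit vector $u\in U$. Up to a common factor, $k(t)$ equals $2\arccos\sqrt{(R^2-t^2)/(4R^2-t^2)}$ for $|t|<R$, and equals $\pi$ for $R\le|t|<2R$. Thus $k$ is bounded above and below on its support, and is smooth near zero.

Let $w_j$ be $T^{-1}$ times the sum of $\tau^2$ over the samples on line $j$. The vector $\sqrt T(w-\mathbf 1)$ has a nondegenerate Gaussian limit, and its law does not depend on $\beta$. The two groups have second moment matrices
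$$\Sigma_{\rm I}(w)=\sum_{j\le3}w_ja_ja_j^\top,\qquad \Sigma_{\rm II}(w)=\sum_{j\ge4}w_ja_ja_j^\top.$$
At $w=\mathbf 1$ these are
$$\begin{aligned}
\Sigma_{\rm I}&=(\varepsilon^{-2}+2\varepsilon^{-4})ee^\top+(1+\varepsilon^2/2)vv^\top+2bb^\top,\\
\Sigma_{\rm II}&=20ff^\top+5dd^\top+4cc^\top+8nn^\top.
\end{aligned}\tag{1}$$
For small $\varepsilon$ and $w$ near $\mathbf 1$, denote their top eigenvectors by $\chi^0\approx e$ and $\varphi^0\approx f$. These are smooth functions of $w$, with
$$\chi^0\in\operatorname{span}(e,b,v),\qquad\varphi^0\in\operatorname{span}(f,d,c,n).$$
The derivative of $\chi^0_b$ with respect to $w_2$ is nonzero at $w=\mathbf 1$. Hence $\sqrt T\chi^0_b$ has a nondegenerate centered Gaussian limit.

### B. Two Competing Sub-dictionaries

Removing the $f$ component from group II leaves
$$r_{4,5}=d\pm\sqrt2\,c,\qquad r_{6,7}=-\sqrt{3/2}\,d\pm2n.$$
For two vectors $\rho,\rho'$, let $\ell(\rho,\rho')$ be the least total squared error of fitting both with one atom. It is the smaller eigenvalue of their Gram matrix, that is, the smaller root of
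$$(|\rho|^2-\ell)(|\rho'|^2-\ell)=\langle\rho,\rho'\rangle^2.\tag{2}$$

**Lemma III.1.** *Let $\bar u\in U$ be a unit vector. The least total squared error of fitting*
$$\sqrt{18}\,\bar u,\quad\sqrt2\,b,\quad v,\quad r_4,\quad r_5,\quad r_6,\quad r_7$$
*with six atoms is $8/7$. There are exactly two optimal dictionaries, $D_4$ and $D_5$. In $D_j$, the vectors $v$ and $r_j$ share an atom and the other five are fitted exactly. Each of the seven vectors has a unique nearest atom. The shared atom makes an angle $\arctan(4/13)>17.1^\circ$ with $r_j$, and the squared error on $r_j$ is $48/185$.*

*Proof.* All seven squared norms exceed $8/7$, so every orthogonal pair has $\ell>8/7$. For the other pairs, the two sides of (2) at $\ell=8/7$ are as follows.

| Pair | Left side | Right side |
|---|---|---|
| $v$ with $r_4$ or $r_5$ | $78/77$ | $78/77$ |
| $v$ with $r_6$ or $r_7$ | $183/77$ | $117/77$ |
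| $r_4$ with $r_5$ | $169/49$ | $1$ |
| $r_4$ or $r_5$ with $r_6$ or $r_7$ | $793/98$ | $3/2$ |
| $r_6$ with $r_7$ | $3721/196$ | $25/4$ |

Thus $\ell=8/7$ in the first row, and $\ell>8/7$ otherwise.

Any assignment to six atoms puts some pair in one cluster, so the error is at least $8/7$. Equality requires that the only such pair is $(v,r_4)$ or $(v,r_5)$, and that the other five vectors are fitted exactly. This applies to every nearest-atom assignment, which proves that the nearest atoms are unique.

The Gram matrix of $(v,r_j)$ has top eigenvalue $39/11$. The coordinate of its top eigenvector corresponding to $r_j$ has square $143/185$. Since $|r_j|^2=3$, the squared cosine between $r_j$ and the shared atom is $\frac13\cdot\frac{39}{11}\cdot\frac{143}{185}=\frac{169}{185}$. The last two claims follow. ∎

### C. Cancellation of the Sampling Noise

Define the weighted residuals
$$\rho_1(w)=\sqrt{w_1}\big(a_1-\langle a_1,\chi^0\rangle\chi^0\big),\qquad\rho_j(w)=\sqrt{w_j}\big(a_j-\langle a_j,\varphi^0\rangle\varphi^0\big)\quad(j=4,5).$$
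At $w=\mathbf 1$ they equal $v,r_4,r_5$. The comparison between the two sub-dictionaries will be governed by
$$G(w,\rho)=\ell(\rho,\rho_4(w))-\ell(\rho,\rho_5(w)).$$
The constants in Section III-A were chosen to make the next lemma true.

**Lemma III.2.** *There is $\kappa>0$ such that, as $w\to\mathbf 1$ and $\Delta\to0$,*
$$G(w,\rho_1(w)+\Delta)=-\kappa\Delta_c+O\big(|w-\mathbf 1|^3+|w-\mathbf 1||\Delta|+|\Delta|^2\big).$$

*Proof.* The function $G$ is smooth near $(\mathbf 1,v)$, and there the two pairs have the same Gram matrix. By (2), its gradient in $\rho$ at that point is
$$-\frac{2\delta}{|v|^2+3-16/7}\,(r_4-r_5)=-\kappa c,\qquad\kappa>0.$$
It remains to show that $G(w,\rho_1(w))=O(|w-\mathbf 1|^3)$.

Use the coordinates $w_1,w_2,w_3,\sigma,t,t_1,t_2$, where
$$w_{4,5}=\sigma(1\pm t),\qquad w_{6,7}=\sigma(1+t_1\pm t_2),$$
and let $F=\ell(\rho_1(w),\rho_4(w))$. The reflection $c\mapsto-c$ exchanges $a_4$ and $a_5$ and fixes the other $a_j$. Hence $G(w,\rho_1(w))=F(t)-F(-t)$, with the other coordinates held fixed. Let a dot denote $\partial_t$ at $t=0$. It suffices to show that $\dot F$ and its first derivatives vanish at $w=\mathbf 1$.

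Write $\rho_1$ as $\alpha v$ plus a vector in $\operatorname{span}(e,b)$, and put
$$E=|\rho_1|^2,\qquad N=|\rho_4|^2,\qquad X=\langle v,\rho_4\rangle.$$
The quantities $\alpha$ and $E$ depend only on $w_1,w_2,w_3$. Equation (2) reads $(E-F)(N-F)=\alpha^2X^2$, so
$$\dot F=\frac{(E-F)\dot N-2\alpha^2X\dot X}{E+N-2F}.\tag{3}$$

Take $\sigma=1$ and $t_2=0$. At $t=0$, the vector $\varphi^0$ is the top eigenvector, with eigenvalue $\lambda$, of
$$\begin{pmatrix}20&0\\0&5\end{pmatrix}+t_1\begin{pmatrix}8&-2\sqrt6\\-2\sqrt6&3\end{pmatrix}$$
in the basis $(f,d)$. Set
$$\gamma=\langle\sqrt6f+d,\varphi^0\rangle,\qquad\nu=\langle v,\varphi^0\rangle,\qquad\mu=\frac{4\gamma}{\lambda-4}.$$
The derivative of $\Sigma_{\rm II}$ in $t$ is $2\sqrt2\,[(\sqrt6f+d)c^\top+c(\sqrt6f+d)^\top]$. It follows that $\dot\varphi^0=(\mu/\sqrt2)c$. Since $|a_4|^2=9$ and $\langle v,a_4\rangle=3\delta$, we obtain
$$\dot N=9-\gamma^2-2\gamma\mu,\qquad\dot X=\tfrac12(3\delta-\gamma\nu)-\mu\nu.\tag{4}$$

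At $t_1=0$ we have $\gamma=\sqrt6$, $\nu=\delta\sqrt{2/3}$ and $\mu=\sqrt6/4$, so $\dot N=\dot X=0$. This remains true for every $\sigma$, by homogeneity. By (3), $\dot F=0$ whenever $t_1=t_2=0$, for all nearby $w_1,w_2,w_3,\sigma$. The reflection $n\mapsto-n$ shows that $F$ is even in $t_2$. Only the derivative in $t_1$ remains.

Denote this derivative, at $t_1=0$, by a prime. Then $\lambda'=8$ and $(\varphi^0)'=-(2\sqrt6/15)d$, whence
$$\gamma'/\gamma=-\tfrac2{15},\qquad\nu'/\nu=-\tfrac25,\qquad\mu'/\mu=-\tfrac{19}{30}.$$
From (4), $\dot N'=39/10$ and $\dot X'=21\delta/20$. At $w=\mathbf 1$ we have $E-F=6/11$, $\alpha=1$ and $X=\delta$. The numerator in (3) therefore has derivative
$$\frac6{11}\cdot\frac{39}{10}-\frac{21}{10}\cdot\frac{78}{77}=0.\qquad∎$$

## IV. Instability

We now train MLD on $T$ samples from $P$, with $K_1=3$ and $K_2=6$. The proof has three steps: (a) locating the first-level atoms (Section IV-A), (b) reducing the second-level decision to the sign of a sum over a thin strip (Sections IV-B and IV-C), and (c) showing that one new sample moves this strip to a disjoint position (Section IV-D).

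Fix $q$. We will choose a small tolerance $\zeta>0$, then fix a small $\varepsilon$, and finally take $\beta$ small. An event holds *with high probability* (whp) if its probability tends to one when first $T\to\infty$ and then $\beta\to0$. We write $Z=O_*(r)$ if
$$\lim_{C\to\infty}\limsup_{\beta\to0}\limsup_{T\to\infty}\Pr(|Z|>Cr)=0.$$
Thus the hidden constants do not depend on $\beta$. In particular, $H:=\beta|\chi^0_b|$ satisfies
$$H=O_*(\beta T^{-1/2}),\qquad1/H=O_*(\beta^{-1}T^{1/2}).\tag{5}$$

### A. The First Level

**Lemma IV.1.** *For every $\zeta>0$, if $\varepsilon$ and $\beta$ are small enough, the following holds with probability tending to one. Every optimal first level consists, up to signs, of atoms $\psi,\chi,\varphi$ with*
$$\operatorname{dist}(\psi,U)<\zeta,\qquad|\chi-e|<\zeta,\qquad|\varphi-f|<\zeta.$$
*Group I is assigned to $\chi$, and group II to $\varphi$. The same holds for the population objective.*

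*Proof.* In this proof, $o(1)$ refers to $T\to\infty$ followed by $\varepsilon,\beta\to0$. By (1), the atoms $u_1,e,f$ have cost at most
$$18+(2+|v|^2)+17+o(1)<39.$$
Any atom of an optimal dictionary that serves a line of group I is therefore within $O(\varepsilon)$ of $\pm e$. Such an atom captures energy $o(1)$ from the ring and group II, whose total energy is $36+37+o(1)$.

If two atoms were of this kind, the third would capture at most $20+o(1)$, and the cost would exceed $39$. So a single atom $\chi$ serves group I. Its cost on that group is at least $2+|v|^2-o(1)$. The other two atoms must then capture at least $38-o(1)$ from the ring and group II.

Consider this two-atom problem in the population, with $\beta=0$. The ring and group II lie in orthogonal subspaces. The energy captured by a cluster is thus at most the top eigenvalue of its ring block or of its group II block, whichever is larger. Two ring blocks give at most $36$, two group II blocks give at most $37$, and one of each gives at most $18+20$.

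To reach $38$, one cluster must contain all of group II, because each of its lines has a nonzero $f$ component. The atom of this cluster is $\pm f$, and the other atom lies in $U$. The captured energy converges uniformly in the two atoms, so compactness gives the stated localization. For small $\zeta$, this localization also determines the assignment of group II. ∎

Call a ring sample a *defector* if it is not assigned to $\psi$, and let $pT$ be the number of defectors. Let $h$ be the supremum of $\max(|\langle y,\chi\rangle|,|\langle y,\varphi\rangle|)$ over the support of the ring. Write $\psi_\perp=\psi-\psi_U$.

Identify $U$ with $\mathbb C$, and set
$$V=T^{-1/2}\sum_{\rm ring}x_i^2,\qquad A_U=T^{-1}\sum_{\rm ring}x_ix_i^\top.$$
The matrix $A_U$ has eigenvalue gap $|V|/\sqrt T$. Its top eigenvector $u$ lies at the angle $\theta=\frac12\arg V$. The variable $V$ has a nondegenerate isotropic Gaussian limit, so $|V|$ and $1/|V|$ are both $O_*(1)$.

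**Lemma IV.2.** *Take $\zeta$ small in Lemma IV.1, and choose the sign of $\psi$ suitably.*

1. *We have $p=O_*(\beta T^{-1/2})$ and $|\chi-\chi^0|=O_*(T^{-1})$. Whp all defectors are assigned to $\chi$, and $\varphi=\varphi^0$.*
2. *We have $|\psi_\perp|=O_*(\beta T^{-1/2})$ and $|\psi_U-u|=O_*(\beta^2T^{-1/2})$.*
3. *For each fixed small $\beta$, both $h$ and $\psi_\perp$ tend to zero in probability. The population minimizers are exactly the triples $\{u',e,f\}$ with $u'$ a unit vector in $U$.*

*Proof.* Here $C$ denotes constants depending only on $q$. A defector satisfies $|\langle y,\psi\rangle|\le h$. Since $k$ is bounded and $|\psi_U|\ge1/2$, (F1) gives
$$p\le Ch+T^{-1}\log^2T\tag{6}$$
with probability tending to one.

The atom $\chi$ is a top eigenvector of $\Sigma_{\rm I}(w)+B_\chi$, where $B_\chi$ is the contribution of its defectors. We have $|B_\chi\chi|\le Cph$. Project the eigenvector equation on $(\chi^0)^\perp$ and use the eigenvalue gap in (1). Doing the same for $\varphi$ yields
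$$|\chi-\chi^0|+|\varphi-\varphi^0|\le Cph.\tag{7}$$
Put $h_0=2\beta|\chi^0_b|+\beta^2|\varphi^0_c|$. Then $h\le h_0+Cph$. Lemma IV.1 gives $h\le C(\zeta+\beta)$, so by (6) we may assume $Cp\le1/2$. Hence
$$h\le2h_0=O_*(\beta T^{-1/2}).$$
Equations (6) and (7) now give the bounds in part 1. Uniformly on the ring,
$$\langle y,\chi\rangle=\beta s\chi^0_b+O_*(T^{-1}),\qquad\langle y,\varphi\rangle=O_*(\beta^2T^{-1/2}).\tag{8}$$
By (5), whp every ring sample prefers $\chi$ to $\varphi$. On this event $\varphi=\varphi^0$.

For part 2, let $A$ and $B$ be $T^{-1}\sum y_iy_i^\top$ over all ring samples and over the defectors, respectively. Then $(A-B)\psi=\lambda\psi$, with
$$\lambda\ge\lambda_{\max}(A_U)-Cp,\qquad|B\psi|\le Cph=O_*(\beta^2/T).$$
In particular, $\psi$ lies in $U\oplus\operatorname{span}(b,c)$. In this decomposition, $\|A_{\perp\perp}\|\le5\beta^2$. The cross block has mean zero, so $\|A_{\perp U}\|=O_*(\beta T^{-1/2})$. The component of the eigenvector equation outside $U$ gives
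$$|\psi_\perp|\le C(\|A_{\perp U}\|+ph)=O_*(\beta T^{-1/2}).\tag{9}$$
Its component along the unit vector $u^\perp\in U$ perpendicular to $u$ gives
$$\big(\lambda-\lambda_{\min}(A_U)\big)\langle\psi,u^\perp\rangle=\langle u^\perp,A_{U\perp}\psi_\perp-B\psi\rangle=O_*(\beta^2/T).$$
The factor on the left is at least $|V|/\sqrt T-Cp$, which is whp at least $|V|/(2\sqrt T)$. This proves part 2.

The inequalities $h\le2h_0$ and (9) also prove the convergence in part 3. In the population, the same argument has $h_0=0$, so $\chi=e$ and $\varphi=f$. The atom $\psi$ is then a top eigenvector of the second moment matrix of the ring, whose top eigenspace is $U$. ∎

### B. The Second Level

Let $\bar u\in U$ be a unit vector perpendicular to $\psi_U$. We say that a second level has *type $j$* if its atoms are within $\zeta$ of those of $D_j$, up to signs and order. Let
$$W=\sum_{\rm defectors}s_iz_i.$$

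**Lemma IV.3.** *For small $\zeta$, and then small enough $\varepsilon$ and $\beta$, every optimal second level has type 4 or type 5 with probability tending to one. Whp the type is 4 if $G_T<0$ and 5 if $G_T>0$, where*
$$G_T=\kappa_T\,\beta^3\chi^0_b\,W/T+O_*(T^{-3/2})\tag{10}$$
*and $\kappa_T$ converges in probability to a positive constant independent of $\beta$.*

*Proof.* By part 3 of Lemma IV.2, for fixed $\beta$ the ring residuals are uniformly
$$\langle x,\bar u\rangle\bar u+\beta s\,b+\beta^2z\,c+o_P(1).\tag{11}$$
This includes the defectors, for which $\langle y,\psi\rangle$ and the subtracted projection both tend to zero. The residuals of $a_1,\dots,a_7$ converge to $v$, $-\frac\varepsilon2v\pm b$, and $r_4,\dots,r_7$.

The second-level objective is therefore uniformly within $O(\varepsilon+\beta)+o_P(1)$ of the objective in Lemma III.1. Compactness gives the first assertion. The choices are uniform in $\bar u$, by rotation invariance.

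The vectors (11) are within an angle $O(\beta)+o_P(1)$ of the plane spanned by $\bar u$ and $b$. Every nonzero vector in that plane has absolute cosine at least $1/\sqrt2$ with $\bar u$ or $b$, and is orthogonal to the other atoms of $D_j$. Together with the uniqueness of nearest atoms in Lemma III.1, this determines the clusters of a second level of type $j$:

- two atoms serve the ring and lines 2 and 3;
- one atom serves lines 1 and $j$;
- the remaining three lines have one atom each.

Work on the event $\varphi=\varphi^0$. Put $\rho=\sqrt{w_1}(a_1-\langle a_1,\chi\rangle\chi)$, and let $J$ be the optimal two-atom cost on the residuals of the ring and lines 2 and 3. A second level of type $j$ costs at least $J+\ell(\rho,\rho_j(w))$. Conversely, for each $j\in\{4,5\}$ some dictionary costs at most this amount, because all residuals from one line are collinear. The sign of $G_T:=G(w,\rho)$ therefore selects the type.

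By Lemma IV.2, $\Delta=\rho-\rho_1(w)$ is $O_*(T^{-1})$. Also $\Delta_c=-\sqrt{w_1}\langle a_1,\chi\rangle\chi_c$. Let $\lambda_\chi$ be the eigenvalue belonging to $\chi$. Since $\Sigma_{\rm I}(w)c=0$, the eigenvector equation and (8) give, whp,
$$\lambda_\chi\chi_c=\frac{\beta^2}T\sum_{\rm defectors}z_i\langle y_i,\chi\rangle=\frac{\beta^3\chi^0_b}TW+O_*(T^{-3/2}).$$
Lemma III.2 now gives (10), with $\kappa_T=\kappa\sqrt{w_1}\langle a_1,\chi\rangle/\lambda_\chi$. ∎

### C. The Sum over the Strip

The set of defectors depends on the variables $z_i$ through the learned atoms. The next lemma replaces it with a strip that does not. Define
$$\overline W=\sum_{\rm ring}s_iz_i\,\mathbb 1\{|\langle x_i,u\rangle|\le Hs_i\}.$$

**Lemma IV.4.** *We have $W-\overline W=O_*(\beta T^{1/4})$. Whp, $|\overline W|\ge\beta^{3/4}T^{1/4}$.*

*Proof.* By (8), the set of defectors whp agrees with $\{|\langle y,\psi\rangle|\le Hs\}$ except on samples with $\big||\langle y,\psi\rangle|-Hs\big|=O_*(T^{-1})$. By (F1), there are $O_*(\log^2T)$ such samples. It remains to bound $\sum_{\rm ring}\Phi_{\psi,u}(y_i)$, where
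$$\Phi_{\psi,u}(y)=sz\big(\mathbb 1\{|\langle y,\psi\rangle|\le Hs\}-\mathbb 1\{|\langle x,u\rangle|\le Hs\}\big).$$

Condition on the component labels and on all line samples. This fixes $H$. We may assume that $H\le T^{-1/2}$ and that the number of ring samples is $(1-q+o(1))T$. Split the ring samples into two halves $I_1$ and $I_2$. Fix a constant $C$; the constants $C_1,C_2,\dots$ below may depend on $C$, but not on $\beta$.

For a deterministic unit vector $u'\in U$, let $Z_j(u')$ be the supremum of $|\sum_{i\in I_j}\Phi_{\psi',u'}(y_i)|$ over all $\psi'$ with
$$|\psi'_U-u'|\le C\beta^2T^{-1/2},\qquad|\psi'_\perp|\le C\beta T^{-1/2}.$$
These functions form a VC-subgraph class of bounded index, since each set involved is an intersection of two half-spaces. They have the envelope
$$2\cdot\mathbb 1\big\{\big||\langle x,u'\rangle|-Hs\big|\le C_1\beta^2T^{-1/2}\big\},$$
whose second moment is at most $C_2\beta^2T^{-1/2}$.

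Their means are $O(T^{-1})$. Indeed, $k$ is Lipschitz near zero, so
$$\Pr\big(|\langle y,\psi'\rangle|\le Hs\mid s,z\big)=2k(0)Hs/|\psi'_U|+O(T^{-1}).$$
The leading term does not involve $z$, and $\mathbb Ez=0$. The term with the second indicator has mean exactly zero. Thus (F2) gives, uniformly in $u'$,
$$\mathbb EZ_j(u')\le C_3\beta T^{1/4}+O(1).\tag{12}$$

We must transfer this estimate to the random direction $u$. Write $V=V_1+V_2$ according to the two halves. By (F3), $V_2$ converges in total variation to a nondegenerate Gaussian. Given the samples in $I_1$, and provided $|V_1|\le C$, the law of $\theta=\frac12\arg(V_1+V_2)$ is therefore within $o(1)$ in total variation of a law with density at most $C_4$. By Fubini's theorem, Markov's inequality and (12),
$$\Pr\big(Z_1(u)>t\beta T^{1/4},\ |V_1|\le C\big)\le C_5/t+o(1).$$
The same bound holds with the halves exchanged. Since $V_1$ and $V_2$ are $O_*(1)$, part 2 of Lemma IV.2 proves the first claim.

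For the second claim, let $N$ be the number of ring samples in the strip defining $\overline W$. The strip contains $\{|\langle x,u\rangle|\le H\}$, so (F1) and (5) give $1/N=O_*(\beta^{-1}T^{-1/2})$. Condition on everything except the $z_i$. Then $\overline W$ is a sum of $N$ independent symmetric variables, each bounded by $2$ and of variance at least $1/3$. By the Berry–Esseen theorem, the conditional probability that $|\overline W|<\beta^{3/4}T^{1/4}$ is
$$O\big((\beta^{3/4}T^{1/4}+1)/\sqrt N\big)=O_*(\beta^{1/4}).\qquad∎$$

### D. Instability of the MLD Algorithm

**Theorem IV.5.** *For every $\eta\in(0,1/2)$ there is a distribution $P$ on $\mathbb R^8$ with the following properties, for MLD with two levels, $K_1=3$ and $K_2=6$.*

*(a) The distribution $P$, and its residual distribution under any population-optimal first level, are finite mixtures. Each component has a density bounded below on a bounded subset of a linear subspace. There are constants $0<r_-<r_+$ such that both distributions are supported on $r_-\le|y|\le r_+$. With probability tending to one, the training vectors at both levels satisfy the same bounds.*

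*(b) Let $1\le m_T\le T$ be any sequence, for example $m_T=1$. Draw $T$ i.i.d. samples from $P$, and form a second training set by replacing the first $m_T$ of them with fresh draws. Let $\Psi$ and $\Lambda$ be dictionaries learned from the two sets, with any choice of exact minimizers and nearest-atom assignments. For all large $T$, with probability at least $1/2-\eta$, both of the following hold:*

- *some second-level atom of $\Psi$ makes an angle greater than $17^\circ$ with every second-level atom of $\Lambda$;*
- *$\|g_\Psi-g_\Lambda\|_{L_1(P)}>1/2$, although $\int g_\Psi\,dP$ and $\int g_\Lambda\,dP$ are both less than $6/5$.*

*Proof.* Take the distribution of Section III with $q=\eta$.

For (a), the population minimizers are given by Lemma IV.2. Under $\{u',e,f\}$, each line component becomes a uniform distribution on a segment that avoids the origin. The ring becomes $\langle x,\bar u\rangle\bar u+\beta sb+\beta^2zc$, with $\bar u\perp u'$. This vector has norm at least $\beta$, and its density is bounded below on a three-dimensional box because $k$ is bounded below. The claim for the training vectors follows from (11) and the convergence of the line residuals, with $r_-=\beta/2$.

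For (b), use primes for the second training set. Each set is i.i.d., so the preceding lemmas apply to both. By Lemma IV.4, whp $W$ has the sign of $\overline W$, and the main term in (10) has magnitude at least $\beta^5T^{-5/4}$. This dominates the error term. Hence, whp,
$$\text{the two types are determined by the signs of }\chi^0_b\overline W\text{ and }\chi'^0_b\overline W{}'.\tag{13}$$

With probability $1-q$, the fresh sample $y'_1$ belongs to the ring. Work on this event. We have
$$\sqrt T\,|V'|\sin(2\theta'-2\theta)=\operatorname{Im}\big((x'_1)^2\exp(-2\mathrm i\theta)\big)+Z,$$
where neither $Z$ nor $\theta$ involves $x'_1$. Conditionally on all the other variables, the first term on the right has a fixed atomless law, by rotation invariance. Since $|V'|=O_*(1)$, it follows that whp
$$|\sin(\theta'-\theta)|\ge\sqrt\beta\,T^{-1/2}.\tag{14}$$

A ring point in both strips would satisfy $|x|\ge R$, $|\langle x,u\rangle|\le2H$ and $|\langle x,u'\rangle|\le2H'$. This would imply
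$$R|\sin(\theta'-\theta)|\le2H+2H'=O_*(\beta T^{-1/2}).$$
By (14), the strips are whp disjoint within the ring.

Now condition on everything except the $z$ variables of the two training sets. This fixes both strips, as well as $\chi^0_b$ and $\chi'^0_b$. If the strips are disjoint and contain at least one sample each, then $\overline W$ and $\overline W{}'$ are independent, symmetric and almost surely nonzero. The two signs in (13) then differ with conditional probability $1/2$. Consequently,
$$\liminf_{\beta\to0}\ \liminf_{T\to\infty}\ \Pr(\text{the types differ})\ge\frac{1-q}2>\frac12-\eta.$$
All estimates are uniform in $m_T$, so one sufficiently small $\beta$ works for every sequence.

Finally, suppose that the types differ, say $\Psi$ has type 4 and $\Lambda$ has type 5. The dictionary $D_4$ has an atom along $r_5$. By Lemma III.1, every atom of $D_5$ makes an angle greater than $17.1^\circ$ with it, whichever $\bar u$ is used.

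On each of lines 4 and 5, one of $D_4,D_5$ has expected error $0$ and the other has expected error $48/185$, counting the probability of the line. These two lines thus contribute $96/185>1/2$ to the $L_1(P)$ distance. The total error of either dictionary is $8/7<6/5$. For the learned dictionaries, these quantities change by $O(\zeta+\varepsilon+\beta)+o_P(1)$. The strict inequalities persist when $\zeta,\varepsilon,\beta$ are small. ∎

The first level of this example has a circle of population minimizers. It therefore falls in the case for which [1] asserts stability under $o(\sqrt T)$ replacements. By [3], the distortion function of a one-level dictionary is stable under such replacements for every bounded distribution. Thus two levels are necessary for the $L_1$ conclusion.

## V. Cases in Which Stability Survives

The example has a component that is not a line, and it uses several atoms in a level. We show that neither feature can be removed. Here ties between minimizers, and between nearest atoms, are broken lexicographically.

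**Theorem V.1.** *Fix the number of levels and their sizes, and let $P$ have bounded support. Suppose that either (a) the support lies in finitely many lines through the origin, or (b) each level has one atom. Replace $o(\sqrt T)$ of $T$ i.i.d. samples by arbitrary points of the support. Then the dictionaries $\Psi$ and $\Lambda$ learned before and after the replacement satisfy $\|\Psi-\Lambda\|_F\to0$ in probability.*

*Proof.* In case (a), let $\omega(y)$ list $|y|^2\mathbb 1\{y\in\text{line }j\}$ over the lines. In case (b), let $\omega(y)=yy^\top$. In both cases the output depends only on $\bar\omega=T^{-1}\sum_i\omega(y_i)$. It is a semialgebraic function of $\bar\omega$, by the Tarski–Seidenberg theorem [12].

Let $\mathcal A$ be the affine hull of $\omega(\operatorname{supp}P)$. Since $\omega$ is continuous on the support, $\xi_T=\sqrt T(\bar\omega-\mathbb E\omega)$ converges to a Gaussian vector $\xi$ that is nondegenerate in the directions of $\mathcal A$. The replacement changes $\xi_T$ by $o(1)$.

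Given $\epsilon>0$, partition the compact space of dictionaries into finitely many semialgebraic sets of diameter at most $\epsilon$. Their preimages in $\mathcal A$ are described by the signs of finitely many nonzero polynomials. Let $Q$ be the product of these polynomials. Let $Q_0$, of degree $j$, be the lowest nonzero homogeneous part of $Q$ at $\mathbb E\omega$. Then
$$T^{j/2}Q(\mathbb E\omega+\xi'/\sqrt T)\to Q_0(\xi')$$
locally uniformly in $\xi'$, and $Q_0(\xi)\ne0$ almost surely.

With probability tending to one, $Q$ therefore has no zero on the segment joining the two values of $\bar\omega$. Both outputs then lie in the same set of the partition. ∎

## VI. Conclusions

Stability under $o(\sqrt T)$ replacements does not pass from one level of clustering to the next. For a fixed distribution on a union of subspaces of $\mathbb R^8$, one new sample changes an exactly trained two-level dictionary with probability nearly one half, however large the training set is. The guarantee of [1] for several minimizers therefore needs further assumptions, and Theorem V.1 gives two that suffice.

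The example does not conflict with the generalization result of [1], or with its stability statement for unique minimizers. It relies on exact minimization and on a tuned distribution that is singular in the ambient space. Determining the stability threshold for distributions with a full-dimensional density is left open.
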